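\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,stmaryrd}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hp}[1]{\mathbb{H}^{#1}_{+}}
\newcommand{\nB}[1]{\Vert #1\Vert_{\mathcal{B}}}
\newcommand{\SDP}{\mathrm{SDP}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Minimal and Nearly Linear Dimensional\\ Representations of Partial Atomic Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
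Atomic norm minimization estimates the off-grid frequencies of a signal of
length $n$ through a semidefinite program of dimension $n+1$, even when only
$m\ll n$ linear measurements are kept. Ferreira Da Costa and Dai stated that
dimension $m+1$ suffices for a large class of sub-sampling matrices. That
statement is incorrect, and we determine what holds in its place.

We prove that, in this class, every semidefinite representation of the partial
atomic norm has dimension at least $m+1$, and that dimension $m+1$ is attained
if and only if the matrix is a \emph{uniform decimation}, up to a change of
basis. We then show that the reduction can still be achieved on sparse signals.
We construct random patterns of $m\le s^{1+o(1)}\log(2/\delta)$ samples, a bound
\emph{independent of $n$}, with the following property. For any $s$ frequencies
separated by $16/n$, with probability $1-\delta$ and for all complex amplitudes,
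a program of dimension $m+1$ returns the partial atomic norm and the
frequencies. A single pattern of $s^{2+o(1)}\log n$ samples serves all such
signals at once.
\end{abstract}

\section{Introduction}

\subsection{Background on line spectral estimation}

Line spectral estimation asks for the frequencies $f_k\in\T=\mathbb{R}/\Z$ and
the nonzero amplitudes $c_k\in\C$ of a signal
\[
x_j=\sum_{k=1}^{s}c_k\,e(jf_k),\qquad j\in\llbracket 0,n-1\rrbracket,
\]
where $e(\theta)=e^{i2\pi\theta}$. No grid is imposed on the frequencies.
Cand\`es and Fernandez-Granda \cite{CF} showed that a convex program recovers
them when their mutual distances in $\T$ exceed a constant multiple of $1/n$.
Tang, Bhaskar, Shah and Recht \cite{TBSR} showed that, for a separation of about
$4/n$ and random phases,
\begin{equation}\label{eq:tang}
O\left(\max\left\{\log^2\frac n\delta,\;
s\log\frac s\delta\log\frac n\delta\right\}\right)
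\end{equation}
random entries of $x$ suffice with probability $1-\delta$. Their program
nevertheless has dimension $n+1$. We study when the dimension can be brought
down to the number of samples.

\subsection{Notations}

We identify $f\in\T$ with $z=e(f)$. The cone of positive semidefinite Hermitian
$r\times r$ matrices is $\Hp r$. The adjoint and pseudo-inverse of $X$ are $X^*$
and $X^\dagger$, and $\mathbf e_0$ is the first canonical vector. We write
$\mathcal T_n(u)$ for the Hermitian Toeplitz matrix with first row $u$, and
$\mathcal T_n^*(H)$ for the vector of sums of the upper diagonals of $H$,
starting with the main one.

For a finite set $I\subset\Z$, the matrix $C_I$ selects the entries indexed by
$I$. The span of $\{z^j:j\in I\}$ is $\mathcal P_I$, and $\Sigma_I$ is the cone
of finite sums $\sum_i|P_i|^2$ with $P_i\in\mathcal P_I$. Sums and differences of
sets are elementwise, with $2K=K+K$ and $3K=K+K+K$. The letter $C$ denotes
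absolute constants, and
\[
\kappa=\sqrt{\log(8s)\log\log(8s)},\qquad\text{so that}\quad e^{C\kappa}=s^{o(1)}.
\]

\subsection{Atomic norm minimization}

Let $a(f)=(e(jf))_{0\le j<n}$. The atomic norm $\Vert x\Vert_{\mathcal A}$ is the
least value of $\sum_k|c_k|$ over all finite decompositions
$x=\sum_kc_ka(f_k)$. By \cite[Proposition II.1]{TBSR}, it is the value of a
semidefinite program (SDP) of dimension $n+1$:
\begin{equation}\label{eq:full}
\Vert x\Vert_{\mathcal A}=\min_{u,t}\left\{\frac{u_0+t}2:\;
\begin{bmatrix}\mathcal T_n(u)&x\\x^*&t\end{bmatrix}\succeq0\right\}.
\end{equation}

\section{Partial line spectral estimation}

\subsection{Problem statement}\label{sec:problem}

Suppose that only $y=Mx$ is observed, where $M\in\C^{m\times n}$, and let
$b(f)=Ma(f)$. The \emph{partial atomic norm} is
\[
\nB y=\min\Big\{\sum_k|c_k|:\;y=\sum_kc_kb(f_k)\Big\}.
\]
The main theorem of Ferreira Da Costa and Dai \cite[Theorem 2]{FD} asserts that,
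for all $y$,
\begin{equation}\label{eq:claim}
\nB y=\inf_{v,t}\left\{\frac{\tr R}{2m}+\frac t2:\;
R=M\mathcal T_n(M^*v)M^*,\;
\begin{bmatrix}R&y\\y^*&t\end{bmatrix}\succeq0\right\}.
\end{equation}
It assumes that $M$ has full rank and that
$\mathcal T_n^*(M^*M)\in\range(M^*)$. It also assumes a normalization, which its
proof uses in the form $\Vert b(f)\Vert_2^2=m$ for all $f$. This gives
$\mathcal T_n^*(M^*M)=m\mathbf e_0$, so that
\begin{equation}\label{eq:H}
\operatorname{rank}M=m,\qquad\mathbf e_0\in\range(M^*).
\end{equation}
The theorem is applied in \cite{FD} to the selection matrices $C_I$ with
$0\in I$.

Identity \eqref{eq:claim} fails already for $I=\{0,1,3\}$. The entry of $R$
indexed by the samples $1$ and $3$ is then forced to be zero. For the atom
$y=(1,1,1)$, testing $tR\succeq yy^*$ on the vector $(0,1,1)$ shows that the
right-hand side is at least $\sqrt2$. The error lies in \cite[Lemma 1]{FD},
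whose proof identifies a matrix with its trace and assumes that a positive
Toeplitz completion exists.

For $M=C_I$, the natural repair is to free all the Toeplitz entries:
\begin{equation}\label{eq:red}
\SDP_I(y)=\min_{u,t}\left\{\frac{u_0+t}2:\;u_{-j}=\bar u_j,\;
\begin{bmatrix}(u_{j-l})_{j,l\in I}&y\\y^*&t\end{bmatrix}\succeq0\right\}.
\end{equation}
This program has dimension $m+1$ and $O(m^2)$ variables, and its value is a norm
of $y$. A decomposition $y=\sum_kc_kb(f_k)$ gives the feasible point
\begin{equation}\label{eq:feas}
u_j=\sum_k|c_k|\,e(jf_k),\qquad t=\sum_k|c_k|,
\end{equation}
so $\SDP_I(y)\le\nB y$. Neither side changes when $I$ is translated.

Equality can still fail. If the nonzero differences of elements of $I$ are all
distinct, the off-diagonal entries $u_{j-l}$ are free. Then
$\SDP_I(y)=\Vert y\Vert_\infty$: the $2\times2$ minors give the lower bound, and
$u_0=t=\Vert y\Vert_\infty$, $u_{j-l}=y_j\bar y_l/t$ attains it. For
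$I=\{0,1,3\}$ and $y=(1,1,-1)$ the value is therefore $1$. But $\nB y>1$, since
a decomposition of cost $1$ with $y_0=y_1=1$ can only use $b(0)$. A uniformly
random $I$ has distinct differences with probability $1-O(m^4/n)$. Hence the
repair does not save the claim of \cite[Corollary 6]{FD} that dimension
\eqref{eq:tang} suffices under random sub-sampling.

Cosse \cite{Cosse} noted that the reduction lacked a complete proof, and asked
whether complex amplitudes can be recovered, with guarantees, by an SDP of
dimension of order $s$. As a first step he studied explicit certificates for the
uncompressed program. Ferreira Da Costa and Chi \cite{FC} obtained such a
dimension for \emph{positive} amplitudes. Fawzi, Saunderson and Parrilo
\cite{FSP} found small representations for moments of positive measures on a
finite grid. Scheiderer \cite{Sch} bounded the size of the blocks needed to
represent the convex hull of a curve, but not their number.

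\subsection{Contributions}

We answer the two questions posed in \cite{FD}.
\begin{itemize}
\item \emph{When is there a representation of dimension $m+1$?} Under
\eqref{eq:H}, there is one exactly for uniform decimations, and there is never a
smaller one (Theorem \ref{thm:rigid}). This covers all semidefinite
representations, and not only those of the form \eqref{eq:claim} or
\eqref{eq:red}.
\item \emph{Can a low dimensional program recover the spectrum?} For suitable
random patterns with $m\le se^{C\kappa}\log(2/\delta)$, Program \eqref{eq:red}
equals $\nB y$ on a separated $s$-sparse signal and returns its frequencies
(Theorem \ref{thm:random}). The amplitudes are arbitrary. One pattern with
$m\le s^2e^{C\kappa}\log n$ works for all such signals (Corollary
\ref{cor:uniform}).
\end{itemize}
The second result answers the question of \cite{Cosse}, up to the factor
$s^{o(1)}$, when the pattern may be designed. To our knowledge, no earlier
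guarantee for \eqref{eq:red} with complex amplitudes at separation $O(1/n)$ has
dimension $\mathrm{poly}(s,\log n)$. Section \ref{sec:main} proves the
classification, Section \ref{sec:tight} gives a deterministic tightness
criterion, and Section \ref{sec:app} constructs the patterns.

\section{Main results}\label{sec:main}

\subsection{Semidefinite lifts}

Following \cite{GPT}, a \emph{lift of dimension $r$} of a convex set $K$ is an
identity $K=\pi(\Hp r\cap\mathcal L)$, where $\mathcal L$ is a real affine space
of Hermitian matrices and $\pi$ is a real affine map. For cones we take
$\mathcal L$ and $\pi$ linear. Let $\varrho(K)$ be the least such $r$. If
\eqref{eq:claim} or \eqref{eq:red} gives $\nB y$ for all $y$, then fixing the
cost to $1$ yields a lift of the unit ball of dimension $m+1$. We use the
following standard fact.

\begin{lem}[Faces]\label{lem:face}
Let $K=\pi(\Hp r\cap\mathcal L)$, and let $\lambda$ be an affine function with
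minimum $0$ on $K$. There is $S\succeq0$ such that $\lambda(\pi X)=\tr(SX)$ on
$\Hp r\cap\mathcal L$. If $\lambda$ is not identically zero on $K$, the face
$K\cap\{\lambda=0\}$ has a lift of dimension at most $r-1$.
\end{lem}
\begin{IEEEproof}
Restrict all matrices to the sum of the ranges of the feasible ones. Some
feasible matrix is then positive definite, so the dual of the program
$\min\lambda(\pi X)$ is attained with no gap. Its solution is $S$. In the second
case $S\ne0$, and the face is the image of the feasible matrices with range in
$\ker S$.
\end{IEEEproof}

\subsection{Semidefinite representability of partial atomic norms}

Call a complex space $W$ of rational functions \emph{geometric} if it has a
basis of the form $g,gw,\dots,gw^N$. If $t$ is not a pole of an element of $W$,
let $W_t=\{p\in W:p(t)=p'(t)=0\}$.

We show that a cone of nonnegative polynomials can have a lift of the least
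conceivable dimension only if it spans a geometric space. The analogous question
for polytopes is studied in \cite{GRT}, and the answer is reminiscent of the role
of varieties of minimal degree in \cite{BSV}. The first lemma recognizes a
rational normal curve from its tangential projections. Statements of this kind
are classical (see \cite{CR}), and we include a proof.

\begin{lem}[Tangential projections]\label{lem:tangent}
Let $\dim W=N+1\ge5$. If $W_t$ is geometric for infinitely many $t$, then $W$ is
geometric.
\end{lem}
\begin{IEEEproof}
By L\"uroth's theorem, the ratios of elements of $W$ generate a field
$\C(\zeta)$. Divide $W$ by a common factor, take $\zeta$ as the variable, and
discard finitely many $t$. We may then regard $W$ as a space of binary forms of
some degree $\nu$, with no common zero, that maps $\mathbb P^1$ birationally onto
a curve spanning $\mathbb P^N$. It suffices to show that $\nu=N$, for then $W$
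consists of all forms of degree $N$.

Write $W(D)$ for the forms in $W$ that vanish on the divisor $D$. For $(t,t')$
outside a proper algebraic subset of $\mathbb P^1\times\mathbb P^1$, we have
$t\ne t'$ and
\begin{itemize}
\item[(a)] $\dim W(2t+2t')=N-3$;
\item[(b)] the only common zeros of $W(t+t')$ are $t$ and $t'$.
\end{itemize}
Property (a) holds because a general double point imposes two conditions on any
space of dimension at least two. Property (b) follows from birationality and the
trisecant lemma: a general secant of an irreducible curve spanning
$\mathbb P^N$, $N\ge3$, meets the curve in only two points
\cite[Ch.~III, \S1]{ACGH}. The square of an infinite set is Zariski dense, so we
can fix such a pair with $W(2t)$ and $W(2t')$ both geometric.

Thus $W(2t)=h\cdot\operatorname{span}\{\alpha^i\beta^{N-2-i}:0\le i\le N-2\}$,
where $\alpha,\beta$ are coprime forms of degree $d\ge1$ and the form $h$
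vanishes at least twice at $t$. After a change of basis of
$\operatorname{span}\{\alpha,\beta\}$ we have $\alpha(t')=0\ne\beta(t')$. By (a),
$h(t')\ne0$ and $t'$ is a simple zero of $\alpha$. The greatest common divisors
of $W(2t+t')$ and $W(2t+2t')$ are therefore $h\alpha$ and $h\alpha^2$.

It follows that $h\alpha^2$ vanishes exactly twice at $t'$, and that each of its
zeros is a common zero of $W(2t+t')$. The space $W(2t+2t')$ is symmetric in $t$
and $t'$. Hence $h\alpha^2$ also vanishes exactly twice at $t$, and each of its
zeros is a common zero of $W(t+2t')$. By (a),
\[
W(2t+t')+W(t+2t')=W(t+t'),
\]
so by (b) the form $h\alpha^2$ has no other zero. Thus $\deg h+2d=4$, which
forces $\deg h=2$ and $d=1$. Finally $\nu=\deg h+(N-2)d=N$.
\end{IEEEproof}

\begin{lem}[Minimal lifts]\label{lem:cone}
Let $U$ be a space of real trigonometric polynomials of dimension $2k-1$, spanned
by its cone $U^+$ of nonnegative elements. Then $\varrho(U^+)\ge k$. If equality
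holds, then $U+iU$ is geometric.
\end{lem}
\begin{IEEEproof}
We use induction on $k$. The case $k=1$ is clear, so let $k\ge2$. The cone $U^+$
is closed and pointed. If it is polyhedral, we can apply Lemma \ref{lem:face}
$2k-1$ times along a flag of faces, and $\varrho(U^+)\ge2k-1>k$. Assume from now
on that it is not polyhedral.

Fix $p_0$ in the interior of $U^+$. For $p\in U$, the ratio $p/p_0$ is bounded on
the unit circle, so it has no pole there. For $t$ on the circle, put
$\lambda_t(p)=(p/p_0)(t)$ and $F_t=U^+\cap\ker\lambda_t$. The $F_t$ are proper
faces, and their union is $\partial U^+$. For $t$ outside a finite set $Z$, we
have $p_0(t)\ne0$, $\dim U_t=2k-3$ and $F_t=U_t^+$.

We claim that $F_t$ spans $U_t$ for infinitely many $t\notin Z$. Otherwise,
enlarge $Z$ so that $\dim F_t\le2k-4$ for $t\notin Z$. The semialgebraic set
$\bigcup_{t\notin Z}F_t$ then has dimension at most $2k-3$. It has empty interior
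in $\partial U^+$, which is a topological manifold of dimension $2k-2$. So the
closed set $\bigcup_{t\in Z}F_t$ is all of $\partial U^+$. If $\lambda_t(p)>0$
for all $t\in Z$, the segment from $p_0$ to $p$ thus avoids $\partial U^+$, and
$p\in U^+$. Hence $U^+=\{p:\lambda_t(p)\ge0,\ t\in Z\}$ is polyhedral, a
contradiction.

For each $t$ given by the claim, Lemma \ref{lem:face} and induction yield
\[
\varrho(U^+)\ge\varrho(U_t^+)+1\ge k.
\]
Suppose that $\varrho(U^+)=k$. Then $U_t+iU_t$ is geometric for these $t$, and
Lemma \ref{lem:tangent} finishes the proof when $k\ge3$.

Let $k=2$, and write $U^+=\pi(\Hp2\cap\mathcal L)$. The cone $\Hp2$ is the
four-dimensional Lorentz cone, and its three-dimensional sections are cones over
ellipses. If $\dim\mathcal L=3$, then $U^+$ is isomorphic to such a section. If
$\dim\mathcal L=4$, then the adjoint of $\pi$ identifies the dual of $U^+$ with
such a section. In both cases the dual of $U^+$ is a cone over an ellipse. In a
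suitable basis $p_1,p_2,p_3$ of $U$, its boundary points $\lambda$ satisfy
$\lambda(p_1)^2=\lambda(p_2)^2+\lambda(p_3)^2$. By the claim, infinitely many
point evaluations lie on this boundary. Hence $p_1^2=p_2^2+p_3^2$ identically,
and $p_2-ip_3,\ p_1,\ p_2+ip_3$ is a basis in geometric progression.
\end{IEEEproof}

We can now give the sharp form of \cite[Theorem 2]{FD}.

\begin{thm}[Rigidity of low dimensional representations]\label{thm:rigid}
Let $M\in\C^{m\times n}$ satisfy \eqref{eq:H}, with $m\ge2$. Every lift of the
unit ball of $\nB\cdot$ has dimension at least $m+1$. A lift of dimension $m+1$
exists if and only if
\[
M=G\,C_{\{0,d,\dots,(m-1)d\}}
\]
for some invertible matrix $G$ and some integer $d\ge1$.
\end{thm}
\begin{IEEEproof}
If $M$ has this form, then $\nB y$ is the atomic norm of $G^{-1}y$ in length $m$,
and \eqref{eq:full} gives the lift.

Conversely, suppose that the ball has a lift of dimension $r$. Let $V$ be the
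space of polynomials in $z$ spanned by the entries of $b$. By \eqref{eq:H},
$\dim V=m$, and $q^*b(f)\equiv1$ for some $q$. The space $U=\{\re P:P\in V\}$
contains the constants, so it is spanned by $U^+$. It has dimension $2m-1$,
because $\re P$ vanishes on the circle only if $P$ is an imaginary constant.

The face of the ball on which $\re q^*y=1$ is
$K=\operatorname{conv}\{b(f):f\in\T\}$. By Lemma \ref{lem:face}, it has a lift of
dimension $r'\le r-1$. Choose a preimage $X(f)$ of each $b(f)$ in this lift. By
Lemma \ref{lem:face} again, each $p\in U$ with minimum $0$ can be written
$p(f)=\tr(SX(f))$ with $S\succeq0$. Positive constants also have this form, as
one sees by adding $p-\min p$ and $\max p-p$ for a nonconstant $p$. So every
element of $U^+$ has this form. Thus the map $S\mapsto\tr(SX(\cdot))$, restricted
to the Hermitian matrices that it sends into $U$, is a lift of $U^+$ of dimension
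$r'$. Lemma \ref{lem:cone} gives $m\le r-1$.

Suppose that $r=m+1$. Then $U+iU=V+\widetilde V$ is geometric, where
$\widetilde P(z)=\overline{P(1/\bar z)}$. Let $\mathcal O$ be the set of orders at
$z=0$ of the nonzero elements of $V$, and let $\mathcal D$ be the set of their
degrees. Both sets have $m$ elements and minimum $0$. Since $\widetilde P$ has
order $-\deg P$, the $2m-1$ orders occurring in $V+\widetilde V$ form the set
$(-\mathcal D)\cup\mathcal O$.

The orders occurring in a geometric space form an arithmetic progression. Indeed,
we may assume $w(0)=0$ after replacing $(g,w)$ by $(g,w-w(0))$ or by
$(gw^N,1/w)$. Therefore
\[
\mathcal O=\mathcal D=\{0,d,\dots,(m-1)d\}
\]
for some $d\ge1$. For $0\le j<m$, the elements of $V$ of order at least $jd$ form
a space of dimension $m-j$, and those of degree at most $jd$ form a space of
dimension $j+1$. These two spaces meet nontrivially, so $z^{jd}\in V$. Hence $M$
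and $C_{\{0,d,\dots,(m-1)d\}}$ have the same row space.
\end{IEEEproof}

\begin{rem}
The condition $\mathbf e_0\in\range(M^*)$ cannot be dropped. Take
$b=\frac14((1+z)^2,-(1-z)^2)=z(\cos^2\pi f,\sin^2\pi f)$. Then
$\nB y=|y_1|+|y_2|$, and the unit ball has the lift of dimension $3$ given by
$\left[\begin{smallmatrix}\diag(v,1-v)&y\\y^*&1\end{smallmatrix}\right]\succeq0$.
\end{rem}

Every selection matrix satisfies \eqref{eq:H} once $I$ is translated to have
minimum $0$. For an arithmetic progression, \eqref{eq:red} is \eqref{eq:full} in
length $m$. This gives the following consequence.

\begin{cor}\label{cor:ap}
The identity $\SDP_I(y)=\nB y$ holds for all $y$ if and only if $I$ is an
arithmetic progression.
\end{cor}

\section{Tightness of the reduced relaxation}\label{sec:tight}

A progression of step $d>1$ confuses $f$ with $f+1/d$, and one of step $1$ has
aperture only $m$. To reach resolution $1/n$ with $m\ll n$, we therefore ask for
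the identity on sparse signals only. For a finitely supported probability measure
$\omega$ on $\Z$ and frequencies $f_1,\dots,f_s$, define the Gram matrix
\[
G_\omega=\Big(\sum_j\omega_j\,e\big(j(f_k-f_l)\big)\Big)_{k,l}.
\]
It is positive semidefinite and has unit diagonal.

The next proposition builds a certificate from a lower bound on $G_\omega$ alone.
The use of sparse sums of squares as certificates comes from
\cite{Cosse,FC,FSP}. The factor $2-\varphi$ in our construction is a Newton step,
similar to exact amplitude amplification \cite{BHMT}. Part (iii) is the matrix
pencil method \cite{HS}.

\begin{prop}[Dual certifiability from conditioning]\label{prop:cert}
Suppose that $G_\omega\succeq\frac12\Id$. Let $J$ be the support of $\omega$, let
$K=J-J$, and let $I$ contain a translate of $3K+\{0,1\}$. Take $M=C_I$, and for
nonzero $c_k\in\C$ put
\[
y^\star=\sum_kc_kb(f_k),\qquad\gamma=\sum_k|c_k|,\qquad
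u_j^\star=\sum_k|c_k|\,e(jf_k).
\]
\begin{itemize}
\item[(i)] We have $\SDP_I(y^\star)=\nB{y^\star}=\gamma$, and no other
decomposition of $y^\star$ with distinct frequencies has cost $\gamma$.
\item[(ii)] If $\Vert y-y^\star\Vert_2\le\eta$, every minimizer of
\eqref{eq:red} satisfies
\[
|u_j-u_j^\star|\le5\eta+3\sqrt{\eta(\gamma+\eta)},\qquad j\in K+\{0,1\}.
\]
\item[(iii)] For $y=y^\star$ and any minimizer, the numbers $e(f_k)$ are the
nonzero eigenvalues of $R_1R_0^\dagger$, where $R_h=(u_{j-l+h})_{j,l\in J}$.
\end{itemize}
\end{prop}
\begin{IEEEproof}
Translating $I$ changes only the phases of the $c_k$, so we assume
$I\supseteq3K+\{0,1\}$.

\emph{The certificate.} Let $\psi(f)=(\sqrt{\omega_j}\,e(jf))_{j\in J}$, which is
a unit vector, and let $\Psi$ have columns $\psi(f_k)$. Since $\Psi^*\Psi$ is the
transpose of $G_\omega$, the matrix $\Psi$ has full column rank and
$\Vert\Psi^\dagger\Vert^2\le2$. The entries $\Phi_k\in\mathcal P_J$ of
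$\Psi^\dagger\psi$ satisfy $\Phi_k(f_l)=\delta_{kl}$. With
$\varphi=\sum_k|\Phi_k|^2$, we have
\[
2-\varphi=\psi^*\big(2\,\Id-(\Psi^\dagger)^*\Psi^\dagger\big)\psi\in\Sigma_J.
\]
Define
\[
H_0=(1-\varphi)^2,\qquad H_k=|\Phi_k|^2(2-\varphi)\quad(1\le k\le s).
\]
These functions lie in $\Sigma_K$, because $|P|^2|P'|^2=|P\overline{P'}|^2$. They
sum to $1$, and $H_k(f_l)=\delta_{kl}$. Put $\sigma_0=0$,
$\sigma_k=\bar c_k/|c_k|$, and $Q=\sum_k\sigma_kH_k\in\mathcal P_{2K}$. Then
$Q(f_k)=\sigma_k$. The formula for the variance of $\sigma$ under the weights
$H_k$ gives
\[
1-|Q|^2=H_0+\sum_{0\le k<l\le s}|\sigma_k-\sigma_l|^2H_kH_l\;\in\;\Sigma_{2K}.
\]
Write $1-|Q|^2=\sum_i|P_i|^2$ with $P_i\in\mathcal P_{2K}$. Since $|Q|\le1$, the
coefficient vector of $Q$ has Euclidean norm at most $1$.

\emph{The value.} Let $(u,t)$ be feasible for $y$, and define linear functionals
by $\Lambda(z^j)=u_j$ and $Y(z^j)=y_j$. Feasibility says that the Hermitian form
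\begin{equation}\label{eq:form}
(P,\alpha)\mapsto\Lambda(|P|^2)+2\re\big(\bar\alpha Y(P)\big)+t|\alpha|^2
\end{equation}
is nonnegative on $\mathcal P_I\times\C$. Let $\beta\ge0$ be its value at
$(Q,-1)$, and let $\rho=\sum_i\Lambda(|P_i|^2)\ge0$. Then
\begin{equation}\label{eq:gap}
\beta+\rho=u_0+t-2\re Y(Q).
\end{equation}
For $y=y^\star$ we have $Y(Q)=\sum_kc_k\sigma_k=\gamma$. Hence
$\gamma\le\SDP_I(y^\star)\le\nB{y^\star}\le\gamma$.

\emph{Proof of (ii).} Adding $\eta$ to $u_0$ and $t$ in \eqref{eq:feas} gives a
feasible point for $y$. So a minimizer has $u_0+t\le2(\gamma+\eta)$. For
$j\in K+\{0,1\}$, the polynomials $z^jQ$ and $z^jP_i$ lie in $\mathcal P_I$, and
\begin{equation}\label{eq:noise}
|Y(z^jQ)-u_j^\star|\le\eta.
\end{equation}
The case $j=0$ and \eqref{eq:gap} give $\beta+\rho\le4\eta$. Now write
\[
u_j=\Lambda(z^jQ\,\overline Q)+\sum_i\Lambda(z^jP_i\,\overline{P_i}).
\]
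By the Cauchy--Schwarz inequality for \eqref{eq:form}, the sum over $i$ has
modulus at most $\rho\le4\eta$. The same inequality, applied to $(z^jQ,0)$ and
$(Q,-1)$, gives
\[
|\Lambda(z^jQ\,\overline Q)-Y(z^jQ)|^2\le\Lambda(|Q|^2)\,\beta\le u_0\beta
\le8\eta(\gamma+\eta).
\]
Together with \eqref{eq:noise}, these bounds prove (ii).

\emph{Uniqueness.} Let $y^\star=\sum_lc_l'b(f_l')$ have cost $\gamma$, with all
$c_l'\ne0$. It yields a minimizer through \eqref{eq:feas}. By (ii) with $\eta=0$
and by conjugation, this minimizer agrees with $u^\star$ on $K+\{-1,0,1\}$. Hence
\[
\sum_l|c_l'|\,|P(f_l')|^2=\sum_k|c_k|\,|P(f_k)|^2,\qquad
P\in\mathcal P_{J+\{0,1\}}.
\]
Fix $j_0\in J$. The polynomials $z^{j_0}-\sum_ke(j_0f_k)\Phi_k$ and
$(z-e(f_k))\Phi_k$ vanish at $f_1,\dots,f_s$, so they vanish at each $f_l'$. The
first shows that $\Phi_k(f_l')\ne0$ for some $k$, and the second then gives
$f_l'=f_k$. The amplitudes agree as well: $I$ contains a translate of $J$, so the
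$b(f_k)$ are linearly independent.

\emph{Proof of (iii).} Let $V=(e(jf_k))_{j\in J,\,k}$, $D=\diag(|c_k|)$ and
$Z=\diag(e(f_k))$. By (ii), $R_h=VZ^hDV^*$ for $h=0,1$. As $V$ has full column
rank, $R_1R_0^\dagger=VZV^\dagger$.
\end{IEEEproof}

\section{Applications}\label{sec:app}

Let $2\le s\le n/16$. Call a set of at most $s$ frequencies \emph{admissible} if
its points are at mutual distance at least $16/n$ in $\T$. We need a measure
$\omega$ for which $G_\omega$ is well conditioned and $3(J-J)$ is small. We use
two known inequalities.

The first is the two-sided large sieve, which follows from
\cite[Theorem 1]{MV}. If the points $\theta_k\in\T$ are at mutual distance at
least $\Delta$, and $r$ runs over $N$ consecutive integers, then
\begin{equation}\label{eq:sieve}
\bigg|\sum_r\Big|\sum_kx_ke(r\theta_k)\Big|^2-N\Vert x\Vert_2^2\bigg|
\le\Delta^{-1}\Vert x\Vert_2^2.
\end{equation}
The second is the matrix Chernoff bound \cite[Theorem 1.1]{Tropp}. Let $S$ be a
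sum of independent positive semidefinite matrices of order at most $s$ and norm
at most $B$, with $\E S\succeq\xi\,\Id$ and $\xi>0$. Then, for $0<\epsilon<1$,
\begin{equation}\label{eq:chernoff}
\Pr\big[\lambda_{\min}(S)\le(1-\epsilon)\xi\big]\le s\,e^{-\epsilon^2\xi/(2B)}.
\end{equation}

\subsection{Random multirate sub-sampling}

A random dilation $f\mapsto df$ spreads the frequencies, as in sparse Fourier
transforms \cite{HIKP}. With a single dilation, however, subpolynomial bounds on
the largest cluster are tied to the arithmetic Kakeya problem \cite{BCKKW}. We
therefore add up a slowly growing number of random progressions, and follow the
clusters with a potential function. A related potential argument for linear
hashing over $\mathbb F_2$ appears in \cite{JKZ}.

\begin{lem}[Spreading by a sum of progressions]\label{lem:gap}
There are a number $B\le e^{C\kappa}$ and a random probability measure $\mu$ on
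$\Z$, whose law depends only on $n$ and $s$, with the following properties. The
support $P$ of $\mu$ lies in $[-n/200,n/200]$ and satisfies
$|3(P-P)|\le se^{C\kappa}$. For every admissible set,
$\Pr[\Vert G_\mu\Vert\le B]\ge3/4$.
\end{lem}
\begin{IEEEproof}
\emph{Parameters.} Let $\ell=\lceil\log_2(4s)\rceil$ and
$p=\max\{3,\lceil\sqrt{\ell/\log\ell}\,\rceil\}$. Start from $\tau_0=\ell$, and
as long as $\tau_{i-1}\ge16p$ set
\[
\lambda_i=\Big\lceil\frac{\tau_{i-1}}{8p}\Big\rceil,\qquad
\tau_i=\tau_{i-1}-\lambda_i,\qquad L_i=2^{\lambda_i+1}.
\]
Let $D\ge0$ be the number of steps. Put $T_i=2^{\tau_i}$, so that
$T_i=2T_{i-1}/L_i$ and $1\le T_D\le2^{16p}$. Since $\tau_i\le\ell e^{-i/(8p)}$,
we have $D\le1+8p\log\ell=O(\kappa)$. Also $D\le\ell\le p^4$. For $1\le i\le D$,
\[
(p+3)(\lambda_i+1)\le\frac{\tau_{i-1}}4+4p\le\frac{\tau_{i-1}}2,\qquad
14D\le14p^4\le2^{8p}\le2^{\tau_{i-1}/2},
\]
and therefore
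\begin{equation}\label{eq:schedule}
14DL_i^{p+3}\le T_{i-1}.
\end{equation}

\emph{The measure.} Draw independent $d_i$ uniformly from
$\llbracket0,N_i-1\rrbracket$, where $N_i=\lceil n/(200DL_i)\rceil$. The Fej\'er
weights $w_j=(L-|j|)/L^2$, $|j|<L$, sum to $1$. Their transform
$F_L(\theta)=\sum_jw_je(j\theta)$ takes values in $[0,1]$. Given the $d_i$, let
$\mu$ be the law of $\sum_id_ij_i$, where the $j_i$ are independent and have the
Fej\'er weights for $L_i$. Then $P\subset[-n/200,n/200]$. Every element of
$3(P-P)$ has the form $\sum_id_ij_i$ with $|j_i|<6L_i$, so
\[
|3(P-P)|\le\prod_i12L_i\le24^D2^\ell\le se^{C\kappa}.
\]

\emph{Row sums.} The entries $\prod_iF_{L_i}(d_i(f_l-f_k))$ of $G_\mu$ are
nonnegative, so $\Vert G_\mu\Vert$ is at most the largest row sum. Fix $k$, and
put
\[
X_i=\sum_l\prod_{h\le i}F_{L_h}\big(d_h(f_l-f_k)\big),\qquad
\Theta_i=\max\{1,X_i/T_i\}.
\]
Then $\Theta_0=1$, and $X_D$ is the sum of row $k$.

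Condition on $d_1,\dots,d_{i-1}$, and write $L=L_i$. Let $x_l\in[0,1]$ be the
terms of $X_{i-1}$, and let $\hat x(r)=\sum_lx_le(r(f_l-f_k))$. Then
\[
X_i=\frac{X_{i-1}}L+Z,\qquad Z=\sum_{0<|j|<L}w_j\,\hat x(jd_i).
\]
For $0<|j|<L$, the $N_i$ possible values of $jd_i$ are distinct and lie among
$LN_i$ consecutive integers. Since $\Vert x\Vert_2^2\le X_{i-1}$, inequality
\eqref{eq:sieve} gives
\[
\E|\hat x(jd_i)|^2\le\frac{LN_i+n/16}{N_i}\,X_{i-1}\le14DLX_{i-1}.
\]
By convexity, $\E Z^2$ obeys the same bound. Let
$\overline X=\Theta_{i-1}T_{i-1}=\max\{X_{i-1},T_{i-1}\}$. Markov's inequality
and \eqref{eq:schedule} give
\[
\Pr[Z>\overline X/L]\le14DL^3/T_{i-1}\le L^{-p}.
\]
If $Z\le\overline X/L$, then $X_i\le2\overline X/L=\Theta_{i-1}T_i$, and so
$\Theta_i\le\Theta_{i-1}$. In every case $X_i\le X_{i-1}$, and so
$\Theta_i\le L\Theta_{i-1}$. The conditional expectation of $\Theta_i^p$ is thus
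at most $2\Theta_{i-1}^p$.

It follows that $\E\Theta_D^p\le2^D$. Outside an event of probability
$2^{-\ell}\le1/(4s)$, we therefore have
\[
X_D\le T_D\Theta_D\le B:=2^{16p+(D+\ell)/p}\le e^{C\kappa}.
\]
A union bound over $k$ completes the proof.
\end{IEEEproof}

A few random translates turn this upper bound on the Gram matrix into a lower
bound.

\begin{thm}[Tightness in nearly linear dimension]\label{thm:random}
Let $2\le s\le n/16$ and $0<\delta<1$. There is a random set
$I\subseteq\llbracket0,n-1\rrbracket$ containing $0$, whose law depends only on
$n$, $s$ and $\delta$, of cardinality
\[
m\le s\,\exp\Big(C\sqrt{\log(8s)\log\log(8s)}\Big)\log\frac2\delta,
\]
with the following property. For every admissible set of frequencies, with
probability at least $1-\delta$, conclusions (i)--(iii) of Proposition
\ref{prop:cert} hold for all nonzero complex amplitudes. In particular, Program
\eqref{eq:red}, of dimension $m+1$, returns $\nB{y^\star}=\sum_k|c_k|$ and
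determines the frequencies.
\end{thm}
\begin{IEEEproof}
Take $\mu$, $P$ and $B$ from Lemma \ref{lem:gap}. Let $N=\lceil n/7\rceil$ and
$q=\lceil1152B\log(4s)\rceil$. Draw $a_1,\dots,a_q$ independently from the
uniform measure $\upsilon$ on $\llbracket0,N-1\rrbracket$, and let $\omega$ be
the average of the translates of $\mu$ by the $a_i$. With
$Z=\diag(e(f_k))$,
\[
qG_\omega=\sum_{i=1}^qZ^{a_i}G_\mu Z^{-a_i}.
\]
Given $\mu$, each term has norm $\Vert G_\mu\Vert$, and its mean is the entrywise
product $G_\mu\circ G_\upsilon$. By \eqref{eq:sieve},
$G_\upsilon\succeq\frac9{16}\Id$. Since $G_\mu\succeq0$ has unit diagonal, the
Schur product theorem gives $G_\mu\circ G_\upsilon\succeq\frac9{16}\Id$. When
$\Vert G_\mu\Vert\le B$, apply \eqref{eq:chernoff} with $\xi=9q/16$ and
$\epsilon=1/18$. The failure probability is at most $se^{-q/(1152B)}\le1/4$.
Altogether,
\begin{equation}\label{eq:margin}
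\Pr\Big[G_\omega\succeq\tfrac{17}{32}\Id\Big]\ge\tfrac12.
\end{equation}

The support of $\omega$ is $J=P+\{a_1,\dots,a_q\}$. Hence
\[
|3(J-J)+\{0,1\}|\le2q^6\,|3(P-P)|\le se^{C\kappa}.
\]
The diameter of $J$ is at most $n'=n/7+n/100$, so $3(J-J)+\{0,1\}$ lies in
$[-3n',3n'+1]$. This interval has length at most $n-1$, because $n\ge32$.

Take $\lceil\log_2(1/\delta)\rceil$ independent copies of $\omega$. Let $I$ be
the union of the corresponding sets $3(J-J)+\{0,1\}$, translated to have minimum
$0$. By \eqref{eq:margin}, with probability at least $1-\delta$ some copy has
$G_\omega\succeq\frac{17}{32}\Id$, and Proposition \ref{prop:cert} applies to it.

The successful copy need not be known. Apply (iii) to each copy, fit the
amplitudes by least squares, and keep a decomposition of $y^\star$ whose cost is
$\SDP_I(y^\star)$. By (i), it is the true one.
\end{IEEEproof}

\begin{rem}
The exponent of $s$ is optimal, since (i) for $s$ frequencies requires $m\ge s/2$.
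Otherwise there is a nontrivial real relation $\sum_k\epsilon_kc_kb(f_k)=0$ with
all $|\epsilon_k|<1$, and one of the two choices of amplitudes
$(1\pm\epsilon_k)c_k$ costs at most $\gamma$. We do not know whether the factor
$e^{C\kappa}$ can be removed.

For fixed $\delta$ and $s\le(\log n)^{O(1)}$, which is the range where
\eqref{eq:tang} is poly-logarithmic, we have $e^{C\kappa}=(\log n)^{o(1)}$. Our
dimension is then of smaller order than the one announced in \cite{FD}, and no
random phases are needed. On the other hand, our separation constant is $16$
instead of $4$, and our other constants are large.
\end{rem}

\subsection{Universal sampling patterns}

The logarithmic dependence on $\delta$ allows a union bound over all spectra.

\begin{cor}\label{cor:uniform}
Let $2\le s\le n/16$. There is a set $I\subseteq\llbracket0,n-1\rrbracket$ with
$m\le s^2e^{C\kappa}\log n$ elements for which conclusions (i)--(iii) of
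Proposition \ref{prop:cert} hold for all admissible sets and all nonzero
amplitudes. Moreover, for every $y\in\C^I$,
\[
0\le\nB y-\SDP_I(y)\le2\inf_{y^\star}\nB{y-y^\star},
\]
where $y^\star$ ranges over the signals with admissible frequencies.
\end{cor}
\begin{IEEEproof}
For each $s'\le s$, divide $\T^{s'}$ into cubes of side $\epsilon=1/(500ns)$.
Choose one admissible tuple in each cube that contains one. There are at most
$A=s(500ns)^s$ chosen tuples. Run the construction of Theorem \ref{thm:random}
with $\delta=1/(2A)$, so that $\log(2/\delta)=O(s\log n)$. With positive
probability, every chosen tuple has a copy with
$G_\omega\succeq\frac{17}{32}\Id$.

Each $\omega$ is supported in $[-n,n]$. Moving the frequencies within a cube
therefore changes $G_\omega$ by at most $4\pi ns\epsilon<1/32$ in norm. So
Proposition \ref{prop:cert} applies to every admissible set. Finally, for each
such $y^\star$,
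\[
\nB y\le\SDP_I(y^\star)+\nB{y-y^\star}\le\SDP_I(y)+2\nB{y-y^\star},
\]
since $\SDP_I$ is a norm dominated by $\nB\cdot$.
\end{IEEEproof}

The logarithmic growth in $n$ is necessary for a universal pattern, already when
$s=2$. By (i), the atoms at $\lfloor n/16\rfloor$ equispaced frequencies are at
mutual distance $2$ in the norm $\nB\cdot$. The open unit balls around them are
disjoint and lie in the ball of radius $2$. Comparing volumes in real dimension
$2m$ gives $m\ge\frac12\log_2\lfloor n/16\rfloor$.

\end{document}
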